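# Stacks in Analytic Sigmoid Networks: From Iterated Function Systems to Dyck Languages in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalinke and Lehmann gave conditions under which an iterated function system (IFS) performs stack operations. They met these conditions with piecewise linear recurrent neural networks (RNNs) and argued that sigmoidal networks cannot meet them. We extend their design principle to the *soft clipping* functions, a family of bounded, strictly increasing, real analytic sigmoids. The family comes arbitrarily close to the logistic function but does not contain it. Weights are real and arithmetic is exact.

For every member of the family we show that layered first-order RNNs realize exactly every IFS of regular maps on a compact real algebraic set, and hence every IFS of invertible affine maps. In particular, two state neurons hold an unbounded stack whose pop operation is told which symbol to remove. For every bounded analytic activation we prove that one state neuron does not suffice and that an exact pop must be told the symbol.

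As an application we construct single-layer soft clipping networks that recognize the Dyck languages and report the top of the stack. They use one update per symbol, and their output margin is independent of length and nesting depth.

## Introduction

An RNN with a finite input alphabet is an IFS, with one state transformation for each symbol [11]. Kalinke and Lehmann [8, Theorems 3 and 4] identified the stack operations in this picture: one-to-one contractions with disjoint ranges are pushes, and their inverses are pops. From this they derived networks for the Dyck languages $\mathcal D(n)$ that use the linear saturation function. They also argued that sigmoidal networks cannot work in this way, because a neuron cannot invert a sigmoid.

The exact stack constructions known to us use piecewise linear activations [1, 12, 18, 19], or take affine or polynomial maps as primitives [13, 21]. The results for smooth sigmoids each give something up:

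- The counters of [7] work up to a bounded length.
- The networks of Hewitt et al. [5] work up to a bounded nesting depth.
- The GRU construction of [12] needs infinite weights.
- The construction of [20] keeps the stack in an unbounded number of additional neurons.
- Kilian and Siegelmann [9] obtain Turing universality for the standard sigmoid, but through counters and with exponential slowdown.

Here we show that the conditions of [8] can be met without any error by finite first-order networks with an analytic sigmoid. To our knowledge this is the first such construction. The activation is the usual analytic smoothing of linear saturation, and the amount of smoothing is arbitrary. The objection in [8] does apply to open sets of states, where a bounded analytic network cannot even compute the identity. We therefore keep the state on a compact set of lower dimension and use the equations of that set in the computation.

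Two known ideas enter the proof. First, in logarithmic coordinates softplus and log-sum-exp units add positive numbers [3, 17]. Second, Pólya's theorem [15] removes subtractions from a polynomial that is positive on a compact algebraic set, once a multiple of the defining equations has been added (see [16]). A bounded sigmoid, however, yields only a quotient of two sums. The main work is to recover addition from such quotients, and to let an input that acts only through biases select a transformation exactly.

Section 1 fixes the notation. Sections 2 to 4 develop exact arithmetic for soft clipping neurons. Section 5 contains the main theorem, the two-neuron stack, and the limits that apply to all bounded analytic activations. Section 6 treats the Dyck languages, and Section 7 discusses the scope of the results.

## 1 Notions and Notations

For $\delta>0$ the *soft clipping* function (see [10]) is

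$$\sigma_\delta(z)=\frac1\delta\log\frac{1+e^{z+\delta/2}}{1+e^{z-\delta/2}},\qquad \sigma_\delta'(z)=\frac{\sinh(\delta/2)}{\delta\,(\cosh z+\cosh(\delta/2))}. \tag{1}$$

It is real analytic, increases from $0$ to $1$, satisfies $\sigma_\delta(-z)=1-\sigma_\delta(z)$, and is strictly concave for $z>0$. It is the average of the logistic function over a window of length $\delta$, so it tends uniformly to that function as $\delta\to0$. As $\delta\to\infty$, the function $\sigma_\delta(\delta(z-\frac12))$ tends uniformly to linear saturation. Except in Theorem 12, we fix an arbitrary $\delta>0$ and write $\sigma=\sigma_\delta$ and $\kappa=e^{-\delta}$.

**Definition 1.** A *layered RNN* over a finite alphabet $I$ consists of finitely many finite layers of neurons. Each neuron applies $\sigma$ to an affine function, with real coefficients, of the preceding layer. The first layer reads the old state and the one-hot code of the input symbol. The last layer consists of the *state neurons* and holds the new state. We write $T_c$ for the state transformation under input $c\in I$. An RNN with a single layer is an *Elman network* [4].

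**Definition 2.** Let $n\ge2$. An RNN with input symbols $a_1,b_1,\dots,a_n,b_n$ *carries an $n$-ary stack* on a nonempty set $K$ of states if

(i) the sets $T_{a_i}(K)$ are pairwise disjoint subsets of $K$, and

(ii) $T_{b_i}(T_{a_i}(x))=x$ for all $x\in K$ and all $i$.

The stack is *hyperbolic* if $K$ is compact and the $T_{a_i}$ are contractions for a metric inducing the topology of $K$.

A hyperbolic stack satisfies the hypotheses of [8, Theorems 3 and 4], with $T_{a_i}$ as $push(s,i)$ and $T_{b_i}$ as $pop(s,i)$.

A *real algebraic set* $V\subset\mathbb R^d$ is the zero set of finitely many polynomials. A function on $V$ is *regular* if it is a quotient of polynomials whose denominator has no zero on $V$. A map is regular if its coordinates are.

## 2 Computation in Soft Clipping Neurons

In Sections 2 to 4 we fix a compact real algebraic set $V\subset\mathbb R^d$, a finite alphabet $I$, and an encoding $E:V\to(0,1)^N$. The encoding will be chosen in Section 5. All functions are defined on $V\times I$, and $\chi_c$ is the indicator of the symbol $c$.

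Let $\mathcal L_0$ be the linear span of $1$, the coordinates of $E$, and the $\chi_c$. Put

$$\mathcal L_{k+1}=\operatorname{span}\big(\{1\}\cup\{\sigma(\ell)\mid \ell\in\mathcal L_k\}\big).$$

Any finitely many members of $\mathcal L_k$ are affine functions of layer $k$ of one finite network that reads $E(p)$ and the input symbol. Since $\sigma(\chi_c)=\sigma(0)+(\sigma(1)-\sigma(0))\chi_c$, every $\mathcal L_k$ contains the $\chi_c$.

**Definition 3.** A positive function $f$ is *available* if $\log f\in\mathcal L_k$ for all sufficiently large $k$.

The available functions form a group under multiplication. This group contains the positive constants and the functions $\gamma^{\chi_c}$ for $\gamma>0$. By (1), a single neuron computes

$$\delta\,\sigma(\log u-\delta/2)=\log\frac{1+u}{1+\kappa u}. \tag{2}$$

**Lemma 4.**

*(a) If $\log u\in\mathcal L_k$ for some $k$, then $(1+au)/(1+bu)$ is available for all $a,b>0$.*

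*(b) Let $A$ and $B$ be available. If $\alpha A+\beta B$ is available for one pair $\alpha,\beta>0$, then it is available for all such pairs.*

*Proof.* (a) Write $s_t=1+tu$. By (2), the statement

$$\log(s_t/s_{\kappa t})\in\mathcal L_j\quad\text{for all }t>0 \tag{3}$$

holds for $j=k+1$. Assume it for some $j$, and apply (2) to $\lambda s_{\kappa t}/s_t$ with $\lambda>0$. We have

$$s_t+\lambda s_{\kappa t}=(1+\lambda)s_{tp},\qquad s_t+\kappa\lambda s_{\kappa t}=(1+\kappa\lambda)s_{tq},$$

where $p=\frac{1+\kappa\lambda}{1+\lambda}$ and $q=\frac{1+\kappa^2\lambda}{1+\kappa\lambda}$. Hence $\log(s_{tp}/s_{tq})\in\mathcal L_{j+1}$. As $\lambda$ varies,

$$\frac qp=1+\frac{\lambda(1-\kappa)^2}{(1+\kappa\lambda)^2}$$

takes every value in some interval $(1,1+\eta)$. Since $t$ is arbitrary, $\log(s_a/s_b)\in\mathcal L_{j+1}$ whenever $1<b/a<1+\eta$. Telescoping extends this to all $a,b>0$. In particular (3) holds for $j+1$, and induction proves (a).

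(b) Apply (a) to $u=B/A$. The quotient of any two positive combinations of $A$ and $B$ is then available. □

## 3 Setting up Sums and Products

Lemma 4(b) provides a whole segment once its endpoints and one interior point are available. We first use it close to the constant function $1$.

**Definition 5.** A bounded function $w$ is *free* if $1+tw$ is available for all sufficiently small $|t|$.

Constants are free. If $w$ is free, then so is $\alpha w+\beta$ for all real $\alpha,\beta$.

**Lemma 6.**

*(a) If $P$, $Q$ and $P+Q$ are free, then there is $r>0$ such that $1+\alpha P+\beta Q$ is available whenever $|\alpha|,|\beta|<r$. In particular, all linear combinations of $P$ and $Q$ are free.*

*(b) Let $S$ be a set of functions that is closed under real multiples, and suppose that the sum of any two members is free. Then every function in the span of $S$ is free.*

*(c) If $W$ is a linear space of free functions, then every polynomial in members of $W$ is free.*

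*Proof.* (a) For small $|s|$, the functions $1+sP$ and $1+sQ$ and their midpoint are available. By Lemma 4(b), so is the segment between them. This covers all small $\alpha,\beta$ with $\alpha\beta\ge0$.

The same argument applies to the pair $P+Q$, $-Q$, whose sum is $P$. It covers the case $\alpha\beta<0$, because

$$\alpha P+\beta Q=\alpha(P+Q)+(\alpha-\beta)(-Q)$$

and $\alpha$, $\alpha-\beta$ then have the same sign.

(b) Suppose that all sums of $k\ge2$ members are free, and let $s_1,\dots,s_{k+1}\in S$. The functions

$$P=s_1+\dots+s_{k-1}+2s_k,\qquad Q=-(s_1+\dots+s_{k-1}+2s_{k+1})$$

are free, and so is $P+Q=2s_k-2s_{k+1}$. By (a), $(P-Q)/2=s_1+\dots+s_{k+1}$ is free.

(c) We may assume $1\in W$. We use the three pairs of lines in a pencil of conics. With

$$H=1-ab,\qquad G=a^2-7ab-24b^2-4a+34b,$$

expansion gives

$$\begin{aligned}
3H+G&=(3-a-2b)(1-a+12b),\\
5H-G&=(5-a-4b)(1+a-6b),\\
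12H-G&=(2+a-3b)(6-a-8b).
\end{aligned}$$

Let $p,q\in W$, and substitute $a=sp$ and $b=\pm sq$. For small $s$ all six factors are available. Hence $H+G/3$, $H-G/5$ and $H-G/12$ are available. The third is a positive combination of the first two, and so is $H$. By Lemma 4(b), $H=1\mp s^2pq$ is available. Thus $pq$ is free.

In particular $p^2$, $-q^2$ and $p^2-q^2=(p+q)(p-q)$ are free. By (a), all functions $\lambda p^2+\mu q^2$ are free. By (b), the span of the squares of members of $W$ consists of free functions. This span contains $W$ and all products of two members of $W$. Repeating the argument with this span in place of $W$ reaches every degree. □

## 4 Extending Local Arithmetic to Regular Functions

Freeness concerns only functions close to $1$. The equations of $V$ allow us to remove this restriction.

**Lemma 7.** *If all polynomial functions on $V$ are free, then every positive regular function on $V$ is available.*

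*Proof.* Let $A,B$ be available polynomials. By Lemma 6(a) there is $r>0$ such that $1+sA+tB$ is available for $0\le s,t<r$. Lemma 4(b), applied to $1+tB$ and $A$, shows that $1+\alpha A+tB$ is available for all $\alpha>0$ and $0\le t<r$. Applied next to $1+\alpha A$ and $B$, it shows that $1+\alpha A+\beta B$ is available for all $\alpha,\beta>0$. By induction,

$$c_0+c_1A_1+\dots+c_kA_k\ \text{ is available} \tag{4}$$

for all positive constants $c_j$ and all available polynomials $A_j$. For the induction step, write the sum as $\frac{c_0}2+\big(\frac{c_0}2+\sum_{1\le j<k}c_jA_j\big)+c_kA_k$.

Choose $\epsilon>0$ so small that

$$O_0=\frac{1-\epsilon(x_1+\dots+x_d)}{d+1},\qquad O_j=\frac{1+\epsilon x_j}{d+1}\quad(1\le j\le d)$$

are available. These are the barycentric coordinates of a simplex $\Delta\supset V$.

Let $P$ be a polynomial that is positive on $V$, and choose $0<c_0<\min_VP$. Let $q$ be the sum of the squares of the defining polynomials of $V$. On the compact set $\{x\in\Delta\mid P(x)\le c_0\}$ the polynomial $q$ is positive. Hence $P-c_0+Mq$ is positive on $\Delta$ for large $M$. Using $\sum_j O_j=1$, write it as a homogeneous polynomial in $O_0,\dots,O_d$.

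Pólya's theorem [15] states that a form that is positive on the standard simplex has only positive coefficients after multiplication by a sufficiently high power of the sum of its variables. Here that sum is $1$, and $q$ vanishes on $V$. So on $V$ the function $P-c_0$ is a positive combination of monomials in the $O_j$. These monomials are available, and (4) shows that $P$ is available.

Finally, a positive regular function $P/Q$ equals $PQ/Q^2$, which is a quotient of polynomials positive on $V$. □

It remains to let the input choose between functions. A strictly increasing neuron cannot be switched off by a large bias, so we use cancellation.

**Lemma 8.** *Suppose that all polynomial functions on $V$ are free. If $f_c$ is a positive regular function on $V$ for each $c\in I$, then $(p,c)\mapsto f_c(p)$ is available.*

*Proof.* The function is $\prod_c f_c^{\chi_c}$, so it suffices to treat one factor $f^\chi$. Since $\gamma^\chi$ is available for constants $\gamma>0$, we may assume $f>1$. Choose $D>4\max f$ and put

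$$u=\frac{f-1}{D-4f},\qquad s_t=1+tu.$$

Then $u$ is positive and regular, and $s_D/s_4=f$.

For $0\le\tau<1$ put $v=u/s_\tau$, $a=1-\tau$, $b=2-\tau$ and $\gamma=b/a$. By Lemma 7, both $v$ and $\gamma^\chi v$ are available. By Lemma 4(a), so is

$$G_\tau=\frac{1+a\gamma^\chi v}{1+b\gamma^\chi v}\cdot\frac{1+bv}{1+av}.$$

Where $\chi=0$ we have $G_\tau=1$. Where $\chi=1$, the identity $1+tv=s_{\tau+t}/s_\tau$ gives

$$G_\tau=\frac{s_2^2}{s_1\,s_{D(\tau)}},\qquad D(\tau)=\tau+\frac{b^2}{a}=\frac{4-3\tau}{1-\tau}.$$

We have $D(0)=4$, and $D(\tau)\to\infty$ as $\tau\to1$. Choose $\tau$ with $D(\tau)=D$. Then $G_0/G_\tau=f^\chi$. □

## 5 Iterated Function Systems and Stacks

We now choose the encoding. For a polynomial $w$ on $V$ put

$$E_w=\frac12+\frac1\delta\log\frac{1+\epsilon w}{1-\epsilon w}, \tag{5}$$

where $\epsilon>0$ is so small that $E_w$ is defined and lies in $(0,1)$ on $V$. This choice has two properties.

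First, *if $E_w$ is a coordinate of $E$, then $w$ is free*. Indeed, $u=(1+\epsilon w)/(1-\epsilon w)$ then has its logarithm in $\mathcal L_0$. By Lemma 4(a),

$$\frac{1+au}{1+u}=\frac{1+a}2\Big(1+\frac{a-1}{a+1}\,\epsilon w\Big)$$

is available for every $a>0$.

Second, $F=\exp(\delta E_w)$ is regular and takes values in $(1,1/\kappa)$. Hence $U_w=(F-1)/(1-\kappa F)$ is positive and regular, and (2) gives

$$E_w=\sigma(\log U_w-\delta/2). \tag{6}$$

**Theorem 9.** *Let $\delta>0$, let $V\subset\mathbb R^d$ be a compact real algebraic set, and let $R_c:V\to V$, $c\in I$, be finitely many regular maps. There are a layered RNN with activation $\sigma_\delta$ and $d(d+1)/2$ state neurons, and an analytic embedding $E$ of $V$ into its state space, such that*

$$T_c(E(p))=E(R_c(p))\qquad\text{for all }p\in V,\ c\in I.$$

*Proof.* Let $E$ have the coordinates $E_w$ for $w=x_i+x_j$, $1\le i\le j\le d$. The coordinates with $i=j$ show that $E$ is an embedding.

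All $x_i$ and all $x_i+x_j$ are free. By Lemma 6(a) and (b), every linear function is free. By Lemma 6(c), every polynomial is free.

By Lemma 8, the finitely many functions $(p,c)\mapsto\log U_w(R_c(p))$ lie in a common space $\mathcal L_k$. Take a network of $k$ layers that provides them, and add one state neuron for each $w$ according to (6). □

**Corollary 10.** *Let $\delta>0$. For every finite family of invertible affine maps $R_c$ of $\mathbb R^m$ there are a layered RNN with activation $\sigma_\delta$ and an analytic embedding $E$ of $\mathbb R^m$ into its state space such that $T_c\circ E=E\circ R_c$ for all $c$.*

*Proof.* Let $V$ be the compact algebraic set of symmetric $(m+1)\times(m+1)$ matrices $\Pi$ with $\Pi^2=\Pi$ and trace $1$. Embed $\mathbb R^m$ in $V$ by $t\mapsto vv^{\mathsf T}/|v|^2$, where $v=(t,1)$. An invertible affine map acts on $v$ by an invertible matrix $A$. It therefore extends to the regular map $\Pi\mapsto A\Pi A^{\mathsf T}/\operatorname{tr}(A\Pi A^{\mathsf T})$ of $V$. Apply Theorem 9. □

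The family may contain the inverse of each of its members. So every affine IFS on a cube that satisfies the conditions of [8] is realized together with its pops, in any dimension. For a single stack the state can be made very small.

**Theorem 11.** *For every $\delta>0$ and $n\ge2$ there is a layered RNN with activation $\sigma_\delta$ and two state neurons that carries a hyperbolic $n$-ary stack.*

*Proof.* Let $V$ be the ellipse $C=\{(x,y)\mid x^2+xy+y^2=1\}$, and let $E=(E_x,E_y)$. Then $x$ and $y$ are free. By Lemma 6(c), so are all polynomials in $y$. On $C$ we have

$$(1+\alpha x)\big(1-\alpha(x+y)\big)=1-\alpha y+\alpha^2(y^2-1).$$

For small $|\alpha|$ the right side is available by Lemma 6(a), and $1+\alpha x$ is available as well. Thus $x+y$ is free, and by Lemma 6 every polynomial on $C$ is free. The last paragraph of the proof of Theorem 9 now realizes any finite family of regular maps of $C$ with this encoding.

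Identify $\mathbb R\cup\{\infty\}$ with $C$ by

$$t\mapsto\Big(\frac{1-t^2}{1+t+t^2},\ \frac{2t+t^2}{1+t+t^2}\Big).$$

The affine functions on $C$ correspond to the quotients $Q(t)/(1+t+t^2)$ with $\deg Q\le2$. Hence an invertible affine map of $t$ acts on $C$ by quotients of affine functions with positive denominator, and so it is regular. Put

$$f_i(t)=\frac{t+2i}{2n+1},\qquad g_i=f_i^{-1}\qquad(0\le i\le n). \tag{7}$$

The $f_i$ contract $[0,1]$ onto pairwise disjoint subintervals. Realize $f_i$ on input $a_i$ and $g_i$ on input $b_i$, for $1\le i\le n$. Take $K=E([0,1])$, with the metric carried over from $[0,1]$. □

In Theorem 11, as in [8, Theorem 4], the pop operation is told which symbol to remove. The piecewise linear binary stack of [8, Section 4] has one pop operation for both symbols. The next theorem shows that this cannot be achieved analytically, and that the number of state neurons in Theorem 11 is optimal.

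**Theorem 12.** *Let a layered RNN have any bounded real analytic activation $\mathbb R\to\mathbb R$ and $N$ state neurons. Suppose it carries an $n$-ary stack on $K$, where $n\ge2$. Then*

*(a) $K$ has empty interior and $N\ge2$, and*

*(b) no real analytic map $g:\mathbb R^N\to\mathbb R^N$ satisfies $g\circ T_{a_1}=g\circ T_{a_2}=\mathrm{id}$ on $K$.*

*Proof.* Write $\phi_i=T_{a_i}$, and $\phi_w=\phi_{w_1}\circ\dots\circ\phi_{w_m}$ for $w\in\{1,2\}^m$. The $2^m$ sets $\phi_w(K)$ are nonempty and pairwise disjoint, so $K$ is infinite.

(a) The analytic map $T_{b_1}\circ\phi_1$ of $\mathbb R^N$ has bounded image. Its fixed points therefore form a compact analytic set containing $K$. By the identity theorem this set has empty interior, and it is finite if $N=1$.

(b) Call the zero set of a real analytic function on $\mathbb R^N$ *C-analytic*. We use the following published facts.

- Arbitrary intersections of C-analytic sets are C-analytic. A compact C-analytic set is a finite irredundant union of irreducible ones. A proper C-analytic subset of an irreducible one has smaller dimension [22].
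- A compact real analytic set of dimension $k$ has $H_k(\,\cdot\,;\mathbb Z_2)\ne0$ [2].
- A compact subanalytic set has a finite triangulation compatible with any finite family of subanalytic subsets [6].

Suppose that $g$ exists. Let $X$ be the smallest C-analytic set containing $K$. It is compact by the proof of (a), and it is infinite, so $k=\dim X\ge1$. By minimality, $\phi_i(X)\subset X$ and $g\circ\phi_i=\mathrm{id}$ on $X$ for $i=1,2$.

The C-analytic set $Z=\{x\in X\mid\phi_1(x)=\phi_2(x)\}$ does not meet $K$. By minimality it contains no irreducible component of $X$. Hence $\dim Z<k$.

Let $w\ne w'$ have length $m$ and differ first in position $j$. Suppose $\phi_w(x)=\phi_{w'}(x')$ with $x,x'\in X$. Applying $g^{j-1}$ gives $\phi_{w_j}(z)=\phi_{w'_j}(z')$ for points $z,z'\in X$. One more application of $g$ gives $z=z'$, so $z\in Z$. Therefore

$$\phi_w(X)\cap\phi_{w'}(X)\subset\phi_{w_1\dots w_j}(Z),$$

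and this intersection has dimension less than $k$.

Triangulate $X$ compatibly with the $2^m$ compact subanalytic sets $\phi_w(X)$. Each of them is homeomorphic to $X$, so each supports a nonzero simplicial $k$-cycle modulo $2$. No two of these cycles share a $k$-simplex, and there are no $(k+1)$-simplices. Thus $\dim H_k(X;\mathbb Z_2)\ge2^m$ for every $m$. This is impossible for a finite polyhedron. □

## 6 Recognizing Dyck Languages by Single-Layer Networks

Let $\mathcal D(n)$ be the language of well-nested words over the bracket pairs $a_i,b_i$, $1\le i\le n$. Call a word *viable* if it is a prefix of a word in $\mathcal D(n)$. The *top* of a viable word is the index of its last unmatched opening bracket, or $0$ if there is none. Thus $\mathcal D(n)$ consists of the viable words with top $0$.

The networks of Section 5 evaluate several layers for each symbol. Pipelining $L$ layers requires them to process $L$ symbols at once, which could in turn require more layers. We avoid this circularity by distributing the stack over $L$ registers.

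**Theorem 13.** *For every $\delta>0$ and $n\ge1$ there are an Elman network with activation $\sigma_\delta$, an initial state, and linear functions $y_0,\dots,y_n$ of the state with the following property. After any word has been read, with one update per symbol,*

$$y_i\ge\tfrac78\ \text{ if the word is viable and has top } i,\qquad y_i\le\tfrac18\ \text{ otherwise.}$$

*In particular, $y_0$ recognizes $\mathcal D(n)$ in real time with a uniform margin.*

*Proof.* We use the ellipse $C$, the encoding $E$ and the maps (7) from the proof of Theorem 11. Write a stack as an infinite word $s=s_1s_2\dots$ over $\{0,\dots,n\}$, top first and padded with zeros. Its code is

$$\langle s\rangle=\sum_{j\ge1}2s_j(2n+1)^{-j},$$

so that $f_i\langle s\rangle=\langle is\rangle$. Add a blank input symbol that leaves the stack unchanged. Denote the input at time $t$ by $c_t$, and regard $c_t$ as blank for $t\le0$.

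*Choice of depth.* Let $\mathcal M$ be the finite set of maps $\mathrm{id}$, $f_j$, $g_i$ and $f_j\circ g_i$. For $\tau\in\{0,\dots,n\}^3$ let $J_\tau=f_{\tau_1}f_{\tau_2}f_{\tau_3}([0,1])$. These are pairwise disjoint compact arcs of $C$. By the Weierstrass theorem there are polynomials $P_\tau$, positive on $C$, with $\log P_\tau>1$ on $J_\tau$ and $\log P_\tau<-1$ on the other arcs.

Apply Lemmas 7 and 8 on $C$ with a single input bit $\chi$. They give an $L\ge2$ such that $\mathcal L_{L-1}$ contains all the functions

$$\chi\log(U_x\circ M),\qquad\chi\log(U_y\circ M)\qquad(M\in\mathcal M),\qquad\log P_\tau. \tag{8}$$

We fix this $L$. We place copies of the networks for (8) inside the Elman network by letting each layer read the values of its predecessor from the previous time step.

*Recent input.* For every word $v$ of length at most $2L$, let $\omega_v(t)$ be the bit indicating that the input up to time $t$ ends in $v$. For bits $\alpha,\beta$ we have

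$$\alpha\beta=\frac{\sigma(\alpha+\beta)-\sigma(\alpha)-\sigma(\beta)+\sigma(0)}{\sigma(2)-2\sigma(1)+\sigma(0)},$$

where the denominator is nonzero by strict concavity. Since $\omega_{vc}(t)=\omega_v(t-1)\,[c_t=c]$, three neurons for each word make every $\omega_v(t)$ exactly an affine function of the state at time $t$.

*Registers.* Represent the stack $s$ by the $L$ points $p_r=\langle s_rs_{r+L}s_{r+2L}\dots\rangle$, $1\le r\le L$. Pushing $i$ and popping $i$ replace $(p_1,\dots,p_L)$ by

$$(f_i(p_L),p_1,\dots,p_{L-1})\qquad\text{and}\qquad(p_2,\dots,p_L,g_i(p_1)),$$

respectively.

Let $v$ be a block of $L$ symbols that occurs in a viable word padded with blanks. Deleting blanks and cancelling factors $a_ib_i$ reduces $v$ to at most $L$ pops followed by at most $L$ pushes. These apply to each stored point at most one map $g_i$, followed by at most one map $f_j$. Hence $v$ replaces $p_r$ by $M_{v,r}(p_{\pi_v(r)})$, where $M_{v,r}\in\mathcal M$ and the permutation $\pi_v$ do not depend on the stack. For all other blocks take identity maps.

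Register $r$ consists of two neurons, one for each $w\in\{x,y\}$. They compute

$$\sigma\Big(-\frac\delta2+\sum_{|v|=L}\omega_v\log U_w\big(M_{v,r}(p_{\pi_v(r)})\big)\Big).$$

Each summand is supplied by a copy of a network for (8), which reads register $\pi_v(r)$ and the bit $\omega_v$. Exactly one of these bits equals $1$, so by (6) the two neurons hold the encoding of the new $p_r$. The round trip takes $L$ time steps.

Suppose that at time $t$ the registers encode the stack of time $t-L$, and that $c_1\dots c_t$ is viable. The bits $\omega_v(t)$ identify the block $c_{t-L+1}\dots c_t$. So at time $t+L$ the registers encode the stack of time $t$. Initialize every register to $E(0)$, and give the recent-input neurons and all intermediate layers the values that result from these registers and blank input. By induction, the registers at time $t$ then encode the stack of time $t-L$ exactly, as long as the input is viable.

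*Detectors.* For each register $r$ and each $\tau$, add a pipeline of $L$ layers that ends in the neuron $\sigma(\lambda\log P_\tau(p_r))$, initialized in the same way. Choose $\lambda$ with $\sigma(-\lambda)\le1/(8L)$. This choice does not affect $L$. On viable input, each detector is within $1/(8L)$ of the bit indicating whether its register started with $\tau$ at the time it was read. Together, the detectors at time $t$ identify the first $3L$ symbols of the stack of time $t-2L$.

*Decision.* Consider pairs $(s,v)$, where $s$ consists of the first $3L$ symbols of a stack and $v$ is an input word of length $2L+1$. Since $3L\ge2L+2$, the pair determines whether $v$ can be executed legally on that stack. If it can, the pair also determines the resulting top.

Add one *decision neuron* for each legal pair. At time $t$ it computes $\sigma(\mu(S-L-\frac52))$, where $S$ is the sum of the following $L+3$ signals:

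- the $L$ detectors corresponding to $s$, at time $t-1$;
- the bit $\omega_{v_1\dots v_{2L}}(t-1)$;
- the bit $[c_t=v_{2L+1}]$;
- the sum of all decision neurons at time $t-1$.

Choose $\mu$ so that $\sigma(-\mu/4)$ times the number of decision neurons is at most $1/8$.

The *ideal value* of this neuron at time $t$ is $1$ if $c_1\dots c_t$ is viable, the stack of time $t-2L-1$ starts with $s$, and $v=c_{t-2L}\dots c_t$. Otherwise it is $0$. Start the decision neurons at their ideal values. We claim that the sum of their deviations from the ideal values never exceeds $1/8$.

Assume this at time $t-1$. If $c_1\dots c_{t-1}$ is viable, the $L+3$ signals differ from the corresponding bits by at most $1/4$ in total. So the argument of $\sigma$ is at least $\mu/4$ when the ideal value is $1$, and at most $-\mu/4$ otherwise. If $c_1\dots c_{t-1}$ is not viable, the last signal is at most $1/8$ and each other signal is at most $1$. Then every argument is below $-\mu/4$, and all ideal values are $0$. In both cases the choice of $\mu$ proves the claim at time $t$.

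Finally, let $y_i$ be the sum of the decision neurons whose pair results in top $i$. □

## 7 Discussion

The design principle of Kalinke and Lehmann does not depend on piecewise linearity. By Theorem 9 it survives soft clipping of any width, and it extends from affine maps to all regular maps of compact algebraic sets. For stacks, Theorems 11 and 12 show what analyticity costs. The state needs two neurons, the stack occupies a set with empty interior, and each symbol needs its own pop operation. The Dyck languages supply that symbol with each closing bracket, which is why a single layer can recognize them in real time at unbounded depth.

The constructions use exact real weights and exact arithmetic. The margin in Theorem 13 concerns the output and does not imply tolerance to noise in the registers. We have not tried to minimize the number of hidden neurons. The networks depend on $\delta$, and the existence theorems make no claim about the logistic function, which is the limiting case $\delta=0$. We also leave open whether soft clipping networks can recognize every real-time deterministic context-free language in real time with a uniform margin.
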